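# The price of elasticity: A spanning-tree law for protecting isolated locations under geo-indistinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geo-indistinguishability (geo-ind) gives little protection to a user with nobody nearby. Elastic distinguishability metrics address this by making every location indistinguishable from a crowd. The PRIVIC method of Biswas and Palamidessi aims to combine geo-ind, elasticity and good quality of service through the Blahut-Arimoto algorithm (BA). We study how well any mechanism can combine the three. Suppose that every location must be indistinguishable, at level $\ell\le1$, from a fraction $\kappa$ of the population, and let $n=\lfloor \ell/\kappa\rfloor\ge2$. On a connected map, for every prior and every geo-ind parameter $\epsilon$, the average distortion is at least a constant times the mean edge length of the minimum spanning tree of $n$ random users. We match this within a factor $O(1+\log n/\log\lambda)$ when discs of radius $\lambda/\epsilon$ have mass at most $\kappa$ and $\lambda$ exceeds $\ln^2 n$ and a constant. For $\ell\ge1/\lambda$, a population living around a lake shows that this factor is optimal. We also prove that, on a convex map, the optimal BA mechanism with loss parameter $\beta$ leaves the user at expected distance at most $2/\beta$ from her report, whatever the prior. So BA is not elastic when the spanning-tree bound is much larger than $1/\beta$.

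## 1. Introduction

Location-based services collect large amounts of sensitive data, and formal guarantees in the style of differential privacy [1] have become the usual way to limit the resulting risks. For locations, the best known guarantee is *geo-indistinguishability* (geo-ind) [2], under which nearby points generate similar reports. Its value depends on the surroundings. An uncertainty of a few hundred metres hides a user in a city, but not the only inhabitant of an island.

Chatzikokolakis et al. [3] therefore introduced *elastic distinguishability metrics*. They require that the points indistinguishable from any given location carry enough *mass*. In this paper the mass is the population, so the requirement says that every location blends with a crowd.

Biswas and Palamidessi [4] proposed to obtain geo-ind, elasticity and good *quality of service* (QoS) together from the *Blahut-Arimoto algorithm* (BA) [5], and built their collection method PRIVIC on it. They prove that BA weights each possible report by the probability with which the population reports it, and they observe that this draws an isolated point towards populated areas. Two questions remain. Does this weighting yield the requirement of [3]? And how much QoS must any mechanism give up to meet that requirement together with geo-ind?

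The answer to the first question is negative in general, and the reason goes beyond BA. Imagine a traveller crossing the empty land between two cities. By geo-ind, her report distribution changes gradually. By elasticity, each intermediate distribution must be shared by a crowd. These crowds can only come from the cities, so some residents must report as if they were on the road. We show that the total cost is governed by the length of a network connecting the population.

#### Contributions

Let $\ell\le1$ be the level of indistinguishability, $\kappa$ the mass of a crowd, and $n=\lfloor\ell/\kappa\rfloor\ge2$. Let $\tau_n$ be the expected length of the minimum spanning tree of $n$ random users.

1. We show that the distinguishability metric of every finite BA iterate lies between $\beta$ and $2\beta$ times the Euclidean one. For the optimal BA mechanism on a convex map, we prove the sharp bound $2/\beta$ on the posterior expected distance.
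2. We prove that every elastic geo-ind mechanism on a connected map, or on a sufficiently fine grid, has average distortion $\Omega(\tau_n/n)$. This holds for every prior.
3. We construct an elastic $\epsilon$-geo-ind mechanism with distortion $O((1+\log n/\log\lambda)\,\tau_n/n)$. Here discs of radius $\lambda/\epsilon$ must have mass at most $\kappa$, and $\lambda$ must exceed $\ln^2n$ and a constant.
4. We prove that the extra factor is necessary in the worst case when $\ell\ge1/\lambda$.

#### Related Work

The closest work is [3], which constructs an elastic metric by a graph algorithm and evaluates it experimentally. We know of no earlier lower bound or approximation guarantee for the QoS of elastic geo-ind mechanisms. Optimal mechanisms [6] and accuracy bounds [7] are available when the distinguishability metric is given, whereas we also optimize over the metric. Oya et al. [8] proved that BA satisfies geo-ind. Our analysis of BA starts from the classical optimality conditions of rate-distortion theory [9].

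Elasticity is a local analogue of crowd-blending privacy [10]. Without geo-ind it can be obtained by clustering [11], and the clusters need not be connected to each other.

Our construction borrows shifted dissections [12] and the exponential mechanism [13]. Tree embeddings were used for geo-ind in [14], and short tours for private synthetic data in [15]. Our logarithmic factor resembles the trade-off between the depth and the weight of spanning trees [16], although we do not use that result.

#### Plan of the paper

Section 2 gives the definitions and Section 3 treats BA. Section 4 presents the general lower bound, Section 5 the construction, and Section 6 its optimality. Section 7 concludes. Appendix A contains the proofs.

## 2. Preliminaries

The *map* is a compact set $\mathcal X\subset\mathbb R^2$, and the *prior* $\pi$ is a probability measure on it. A *mechanism* $\mathcal C$ assigns to each $x\in\mathcal X$ a distribution $\mathcal C_x$ of reports $Y\in\mathcal X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

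### 2.1. Notions of privacy

**Definition 2.1** (Geo-ind [2]). The *distinguishability* $d_{\mathcal C}(x,x')$ is the least $\gamma\in[0,\infty]$ such that $e^{-\gamma}\mathcal C_x\le \mathcal C_{x'}\le e^{\gamma}\mathcal C_x$. The mechanism is *$\epsilon$-geo-ind* if $d_{\mathcal C}(x,x')\le\epsilon|x-x'|$ for all $x,x'$.

**Definition 2.2** (Elasticity [3]). The mechanism is *$(\ell,\kappa)$-elastic* if
$$\pi\{x' : d_{\mathcal C}(x,x')\le\ell\}\ge\kappa\qquad\text{for every }x\in\mathcal X.$$

*Remark 1.* This is the requirement of [3] at a single level, with $\pi$ as the mass. Our lower bounds therefore also apply when several levels are imposed. The requirement covers the whole map because a lone user may be anywhere. If $\pi$ has full support and $\mathcal C$ is geo-ind, then by continuity it suffices to require it for $\pi$-almost every $x$.

Throughout, $0<\ell\le1$ and $n=\lfloor\ell/\kappa\rfloor\ge2$.

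### 2.2. Measures of utility

**Definition 2.3** (QoS). The distortion at $x$ is $D(x)=\mathbb E_{Y\sim\mathcal C_x}|x-Y|$. The *average distortion* is $\mathrm{AvgD}(\mathcal C)=\int D\,d\pi$.

**Definition 2.4** (Spanning length). $\tau_n(\pi)$ is the expected length of the Euclidean minimum spanning tree of $n$ independent samples from $\pi$.

### 2.3. The BA mechanism

**Definition 2.5.** For $\beta>0$ and a probability measure $c$ on $\mathcal X$, let
$$Z_c(x)=\int e^{-\beta|x-y|}\,c(dy),\qquad \mathcal C^c_x(dy)=\frac{e^{-\beta|x-y|}\,c(dy)}{Z_c(x)}.$$
We call $\mathcal C^c$ an *optimal BA mechanism* if $c$ minimizes the convex functional $-\int\ln Z_c\,d\pi$.

*Remark 2.* Every $\mathcal C^c$ is $2\beta$-geo-ind [8]. On a finite map, BA starts from a full-support $c$ and repeatedly replaces it by the output distribution of $\mathcal C^c$. All iterates have full support, and their limit is optimal in the above sense [5].

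## 3. Limits of location-privacy with the Blahut-Arimoto algorithm

Let $h$ be the largest distance from a point of the convex hull of $\mathcal X$ to $\mathcal X$. Thus $h=0$ for a convex map, and $h$ is less than the spacing for a rectangular grid.

**Theorem 1.**

(a) *If $\mathcal X$ is finite and $c$ has full support, then $\beta|x-x'|\le d_{\mathcal C^c}(x,x')\le2\beta|x-x'|$ for all $x,x'$.*

(b) *For every prior, every optimal BA mechanism and almost every report $y$,*
$$\mathbb E\big[\,|X-Y|\ \big|\ Y=y\,\big]\le\frac{3e^{\beta h}-1}{\beta}.$$
*For convex maps the bound is $2/\beta$, and the constant $2$ is optimal.*

*Proof.* In Appendix A.

By (a), after finitely many iterations the crowd of $x$ lies within distance $\ell/\beta$ of $x$, however empty that disc is. By (b), passing to the limit never spreads the posterior beyond the scale $1/\beta$. This is consistent with the weighting property and the experiments of [4]: BA can move a location far away, but only if that location accounts for a small share of the reports it joins.

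## 4. A lower bound for all elastic mechanisms

Call $\mathcal X$ *$r$-connected* if any two of its points are joined by a finite sequence in $\mathcal X$ with steps of length at most $r$. A connected map is $r$-connected for every $r>0$. A rectangular grid is $r$-connected when its spacing is at most $r$.

**Theorem 2.** *Let $\mathcal X$ be $(\ell/\epsilon)$-connected. For every prior $\pi$, every $\epsilon$-geo-ind and $(\ell,\kappa)$-elastic mechanism satisfies*
$$\mathrm{AvgD}(\mathcal C)\gtrsim\frac{\tau_n(\pi)}{n}.$$

*Proof.* In Appendix A.

On a connected map the bound does not depend on $\epsilon$, so even very weak geo-ind incurs it. Together with Theorem 1, it shows that an optimal BA mechanism on a convex map can be $(\ell,\kappa)$-elastic only if $\tau_n(\pi)/n\lesssim1/\beta$.

**Example 4.1.** Let $\pi$ be uniform on two unit discs separated by a gap $\Delta$, inside a convex map. Reporting the nearer centre is $(\ell,\kappa)$-elastic and has average distortion at most $1$. Planar Laplace noise [2], projected onto the map, is $\epsilon$-geo-ind and has distortion at most $2/\epsilon$. However, $\tau_n\ge\mathbb E|X_1-X_2|\ge\Delta/2$, so every mechanism with both properties has average distortion $\Omega(\Delta/n)$. The cost of the two guarantees together is therefore not bounded by any function of their separate costs.

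## 5. An elastic mechanism that approaches the bound

**Definition 5.1.** Given $\epsilon$ and $\kappa$, the prior is *$\lambda$-diffuse* if every closed disc of radius $\lambda/\epsilon$ has mass at most $\kappa$.

This describes the regime in which crowds are wider than the scale protected by geo-ind.

**Theorem 3.** *There is an absolute constant $\lambda_0$ with the following property. If $\pi$ is $\lambda$-diffuse and $\lambda\ge\max(\lambda_0,\ln^2n)$, then some $\epsilon$-geo-ind and $(\ell,\kappa)$-elastic mechanism satisfies*
$$\mathrm{AvgD}(\mathcal C)\lesssim\Big(1+\frac{\ln n}{\ln\lambda}\Big)\frac{\tau_n(\pi)}{n}.$$

*Proof.* In Appendix A.

The mechanism is built as follows.

1. Dissect the map recursively, and join the populated parts of each cell by a short path. These paths form a shallow tree.
2. Place *posts* along the tree at spacing at most $\ell$, and assign to each a set of *volunteers* of mass at least $\kappa$.
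3. Map the plane to the tree by an $\epsilon$-Lipschitz function that sends the volunteers to their posts.
4. Add noise on the tree, and report a location attached to the resulting node.

An atomless prior gives mass at most $\kappa$ to all sufficiently small discs, so $\lambda$ can be made arbitrarily large by increasing $\epsilon$. Theorems 2 and 3 then give a characterization for each such prior.

**Corollary 1.** *For every atomless prior on a connected map, the infimum of $\mathrm{AvgD}$ over $(\ell,\kappa)$-elastic mechanisms that are $\epsilon$-geo-ind for some finite $\epsilon$ is $\Theta(\tau_n(\pi)/n)$.*

*Remark 3.* Theorem 3 needs some assumption on the prior. Shrink the two cities of Example 4.1 to points. Every crowd then contains a whole city, so an elastic mechanism is $(1,1/2)$-elastic. Theorem 2 gives distortion $\Omega(\Delta)$, while $\tau_n/n\le\Delta/n$.

## 6. The cost of an enclosed empty region

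The factor in Theorem 3 is the number of levels in the dissection. It cannot be avoided when the population surrounds an empty region such as a lake. The report distributions on the shore must extend continuously over the water, and this forces crowds to exist at many different scales of noise.

**Theorem 4.** *Let $\mathcal X$ be the closed unit disc and $\pi$ the uniform measure on its boundary. Let $\lambda\ge\max(2,\ln^2n,1/\ell)$ and $\epsilon=\lambda/\kappa$. Then $\pi$ is $\lambda$-diffuse, and every $\epsilon$-geo-ind and $(\ell,\kappa)$-elastic mechanism satisfies*
$$\mathrm{AvgD}(\mathcal C)\gtrsim\Big(1+\frac{\ln n}{\ln\lambda}\Big)\frac{\tau_n(\pi)}{n}.$$

*Proof.* In Appendix A.

Hence, for $\lambda\ge\max(\lambda_0,\ln^2n,1/\ell)$, the worst ratio between the optimal distortion and $\tau_n/n$ over $\lambda$-diffuse instances is $\Theta(1+\ln n/\ln\lambda)$.

## 7. Conclusion

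Geo-ind and elasticity together force a mechanism to pay for a spanning tree of the population. For diffuse priors this is the whole cost up to a logarithmic factor, whose worst-case order we have determined in the range above. The noise of the optimal BA mechanism is bounded independently of the prior, so BA cannot pay this cost in general.

Our constants are large and unoptimized. The construction also assumes a known prior and places a high distortion on a small set of volunteers. It remains open to characterize the cost for priors that are not diffuse, and to learn such a mechanism incrementally from noisy reports.

## Appendix A. Proofs

### Proof of Theorem 1

(a) Write $\mathcal C=\mathcal C^c$. We have
$$\frac{\mathcal C_x(x)}{\mathcal C_{x'}(x)}\cdot\frac{\mathcal C_{x'}(x')}{\mathcal C_x(x')}=e^{2\beta|x-x'|},$$
so one of the two ratios is at least $e^{\beta|x-x'|}$. The upper bound is Remark 2.

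(b) Let $k(x)=e^{-\beta|x|}$, $d\mu=d\pi/Z_c$ and $G=k*\mu$. The derivative of the objective at $c$ towards the point mass at $y$ is $1-G(y)$. So $c$ is optimal if and only if $G\le1$ on $\mathcal X$. Since $\int G\,dc=1$, we then have $G=1$ $c$-almost everywhere, and the posterior given $y$ is $k(x-y)\,\mu(dx)$.

Projecting a point onto the convex hull of $\mathcal X$ does not increase its distance to any point of $\mathcal X$. A further move of at most $h$ brings it into $\mathcal X$. Hence $G\le e^{\beta h}$ on the whole plane.

The Fourier transform $\hat k(\xi)$ is an absolute constant times $\beta(\beta^2+|\xi|^2)^{-3/2}$. Since $|x|k=-\partial_\beta k$, the transform of $(1+\beta|x|)k$ is
$$3\hat k(\xi)\,\frac{\beta^2}{\beta^2+|\xi|^2}.$$
The last factor is the transform of a probability measure $\nu$, namely a centred Gaussian with exponentially distributed variance. Thus $(1+\beta|x|)k=3\,k*\nu$, and
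$$\mathbb E\big[1+\beta|X-Y|\ \big|\ Y=y\big]=3(G*\nu)(y)\le3e^{\beta h}.$$

For sharpness, let $\mathcal X$ be the disc of radius $r$ about $0$, and let $I=\int_{\mathbb R^2}k$. Give $\pi$ the density $k/I$ on $\mathcal X$, and put the remaining mass at $0$. If $c$ is the point mass at $0$, then
$$G(y)=\frac1I\int_{\mathcal X}k(x-y)\,dx+\frac1I\int_{\mathbb R^2\setminus\mathcal X}k(x)k(y)\,dx\le1,$$
because $k(x)k(y)\le k(x-y)$. So $c$ is optimal. Its distortion tends to $2/\beta$ as $r\to\infty$. ∎

### A net of crowds

Both lower bounds use the following observation. Let $\mathcal C$ be geo-ind and $(\ell,\kappa)$-elastic, and let $N\subset\mathcal X$ be a maximal set with pairwise $d_{\mathcal C}$-distances greater than $2\ell$. The sets
$$U_v=\{x:d_{\mathcal C}(x,v)\le\ell\},\qquad v\in N,$$
are disjoint and have mass at least $\kappa$, so $N$ is finite. Every point of $\mathcal X$ is within $d_{\mathcal C}$-distance $2\ell$ of $N$.

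### Proof of Theorem 2

Assign each point to a $d_{\mathcal C}$-nearest element of $N$, breaking ties in a fixed order. The class of $v$ contains $U_v$.

Join two elements of $N$ when their $d_{\mathcal C}$-distance is at most $5\ell$. Points at Euclidean distance at most $\ell/\epsilon$ are assigned to equal or adjacent elements, so this graph is connected. The vertices of a finite connected graph can be ordered so that consecutive ones are at graph distance at most $3$ [17]. In this order, consecutive elements of $N$ are within $15\ell$ of each other.

Let $q=\lceil1/\ell\rceil$. Cut the order into runs of between $q$ and $2q$ elements, using a single run if $|N|<q$. Merging the classes in each run partitions $\mathcal X$ into groups $G_1,\dots,G_m$, each of mass at least $\kappa/\ell\ge1/(n+1)$.

If $x$ and $x'$ lie in equal or consecutive groups, then $d_{\mathcal C}(x,x')\le60q\ell+4\ell=O(1)$. Therefore
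$$|x-x'|\le\mathbb E_{Y\sim\mathcal C_x}\big(|x-Y|+|x'-Y|\big)\lesssim D(x)+D(x').\tag{1}$$

Choose $a_i\in G_i$ such that $D(a_i)$ is at most the $\pi$-mean of $D$ on $G_i$. Then
$$\sum_i\pi(G_i)D(a_i)\le\mathrm{AvgD},\qquad\sum_iD(a_i)\le(n+1)\,\mathrm{AvgD}.$$
Given $n$ samples from $\pi$, draw the path $a_1\cdots a_m$ and join each sample to the point $a_i$ of its group. By (1), this network has expected length $\lesssim n\,\mathrm{AvgD}$. Traversing it twice and taking shortcuts gives a spanning path of the samples. Hence $\tau_n\lesssim n\,\mathrm{AvgD}$. ∎

### Proof of Theorem 3

Write $\tau=\tau_n(\pi)$, and set
$$w=\frac\lambda\epsilon,\quad B=\lfloor\lambda^{1/16}\rfloor,\quad\omega=\frac w{B^5},\quad H=\Big\lceil\frac{\ln n}{\ln B}\Big\rceil,\quad s_j=12\tau B^{j-H},$$
$$p=\lceil6/\ell\rceil,\qquad K=18p\kappa\asymp1/n.$$
We take $\lambda_0$ large enough that $B\ge4$ and
$$30B^2(H+1)\le\epsilon\omega.\tag{2}$$
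This is possible because $H\le\sqrt\lambda+1$, so the left side is $O(\lambda^{10/16})$, while the right side is at least $\lambda^{11/16}$. We shall obtain average distortion $\lesssim(H+1)\tau/n$.

**Step 1: a skeleton.** The nearest-neighbour distances of a finite set sum to at most twice the length of its minimum spanning tree. So the expected distance from one sample to the other $n-1$ is at most $2\tau/n$. By diffuseness, this distance exceeds $w$ with probability at least $(1-\kappa)^{n-1}\ge1/e$. Hence
$$w\le6\tau/n,\qquad 2w/B\le s_0\le12\tau/n.\tag{3}$$
For the minimum spanning tree of $n$ samples, the length plus $n/2$ times the $\pi$-mean distance to the tree has expectation at most $2\tau$. Fix a realization $\Gamma$ for which this sum is at most $2\tau$. With $\eta(x)=\operatorname{dist}(x,\Gamma)$,
$$\operatorname{len}\Gamma\le2\tau,\qquad\int\eta\,d\pi\le4\tau/n.\tag{4}$$

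**Step 2: three operations.** We grow a rooted metric tree $T$ whose edges have length $6$. *Depth* means distance from the root. Each node $v$ has an *anchor* $a_v\in\mathbb R^2$. A *cell of level $j$* is a half-open rectangle with sides in $[s_j,4s_j]$. We maintain a set of *free* points, initially the whole plane. The *free mass* of a set is the $\pi$-mass of its free points.

*Pinning.* To pin a set $V$ at depth $t$, record the pair $(V,t)$ and remove from the free set every point at distance less than $\omega$ from $V$.

*Splitting a cell $Q$ of level $j\ge1$.* Divide each side into equal intervals with length in $[2s_{j-1},3s_{j-1}]$. Shift the interior division points by a common uniform amount in $[0,s_{j-1}]$. The resulting *cuts* divide $Q$ into at most $4B^2$ cells of level $j-1$, its *children*. A given point is within $\omega$ of a cut with probability at most $4\omega/s_{j-1}$. Fix a shift for which at most this fraction of the free mass of $Q$ is within $\omega$ of a cut. By (3), the fraction is at most $2B^{-4}$.

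We will always pin the cuts and the outer boundary, which gives the invariant

> (I) The free points of a cell are at distance at least $\omega$ from its boundary.

*Adding an edge staffed by $S$.* Here $S$ is a union of cells with free mass at least $K$. Put *posts* on the new edge at distances $6i/p$ from its upper end, for $1\le i\le p$. For each post in turn, do the following.

Sort the squares of a grid of side $w$ by decreasing free mass in $S$. Let $V_0$ be the set of free points of $S$ in the shortest prefix with free mass at least $\kappa$. Each square has mass at most $\kappa$, so $\pi(V_0)\le2\kappa$. The points at distance less than $w$ from $V_0$ lie in at most nine times as many squares as the prefix. By the ordering, their free mass in $S$ is at most $18\kappa$.

Consequently one of the shells $\{i\omega\le\operatorname{dist}(\cdot,V_0)<(i+1)\omega\}$, with $1\le i<B^5$, has free mass at most $18\kappa/(B^5-1)$ in $S$. The *volunteers* of the post are the free points of $S$ at distance less than $i\omega$ from $V_0$. Pin them at the depth of the post. Call the other points removed by this pin its *halo*. By (I) the halo lies in $S$, and it is contained in the chosen shell.

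Each post gets volunteers of mass at least $\kappa$ and removes free mass at most $18\kappa$, so all $p$ posts can be staffed. The edge removes mass between $K/18$ and $K$, of which at most $K/(B^5-1)$ is halo.

**Step 3: the tree.** Let $Q_0$ be a square of side $s_H=12\tau$ centred at a point of $\Gamma$. Anchor the root of $T$ at this centre, and pin the complement of the interior of $Q_0$ at depth $0$.

*Processing* a cell $Q$ builds a new path downwards from a given node $o_Q$. We process $Q_0$ from the root.

If $Q$ has level $0$ and free mass at least $BK$, add $B$ edges staffed by $Q$, and call them the *stem* of $Q$. If it has level $0$ and smaller free mass, add edges staffed by $Q$ as long as its free mass is at least $K$. In both cases, anchor the new nodes at the centre of $Q$.

If $Q$ has level $j\ge1$, proceed as follows.

1. Split $Q$, and pin the cuts at the depth of $o_Q$. The points removed form the *strip* of $Q$.
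2. If some child has free mass at least $BK$, add $B$ edges staffed by that child and anchor the new nodes at its centre. These edges are the *stem* of $Q$.
3. Form $\partial Q\cup(\Gamma\cap Q)$, adding one segment in $\overline Q$ if needed to make it connected. Traverse it by a walk of at most twice its length. Assign to each child a point of the walk nearest to its centre, and order the children along the walk. Going through this order, close a *block* whenever the accumulated free mass reaches $K$. A *remainder* of free mass less than $K$ may be left. For each block in turn, add an edge staffed by the block. Its lower end is the *node of the block*, and is anchored at the point assigned to the block's last child.
4. For each block whose last child still has free mass at least $K$, process that child from the node of the block.

Note that each $x\in Q$ is within $\eta(x)$ of the walk, because a segment from $x$ to a point of $\Gamma$ outside $Q$ meets $\partial Q$.

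Each path has at most $\max(18B,\,B+4B^2)\le5B^2$ edges. By (2), all depths are therefore at most $\epsilon\omega$. All degrees are at most $3$, and distinct processed cells have distinct nodes $o_Q$.

Let $T_Q$ consist of $o_Q$ and the edges built for $Q$ and its subcells. All its nodes other than $o_Q$ are anchored in $\overline Q$. If $Q\ne Q_0$ has a stem, then it had free mass at least $BK$, so its parent also has a stem.

**Step 4: the mechanism.** Define the *home* of a point $x$ as follows. Outside $Q_0$ it is the root. Otherwise, let $Q$ be the smallest processed cell containing $x$. If $x$ lies in a block of $Q$, its home is the node of that block. If not, its home is the last node of the path of $Q$, which is $o_Q$ if the path is empty.

Define the $\epsilon$-Lipschitz function
$$\delta(x)=\min_{\text{pins }(V,t)}\big(t+\epsilon\operatorname{dist}(x,V)\big).$$
Let $f(x)$ be the point at depth $\delta(x)$ on the path from the root to the home of $x$, or the home itself if that path is shorter. The mechanism picks a node $v$ with probability proportional to $e^{-d_T(f(x),v)/2}$ and reports $a_v$. Moving the anchors to nearest points of $\mathcal X$ at most doubles the distortion, so we ignore this last step. By the triangle inequality,
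$$d_{\mathcal C}(x,x')\le d_T(f(x),f(x')).\tag{5}$$

A pin at distance at least $\omega$ from $x$ does not affect $f(x)$, since all depths are at most $\epsilon\omega$. This has three consequences.

- **(P1)** *A point that is never removed is mapped to its home.*
- **(P2)** *A point of $Q$ that is free when the processing of $Q$ starts is mapped into $T_Q$.* Its home is in $T_Q$, and earlier pins do not affect it. By (I), later pins that affect it are made for $Q$ or its subcells, so they are at least as deep as $o_Q$.
- **(P3)** *A volunteer is mapped to its post.* The post lies on the path from the root to its home, and earlier pins do not affect it. Later volunteers are at distance at least $\omega$ from it. By (I), a later cut that affects it lies in its own child of the current cell, and so is pinned at least as deep as the post.

**Step 5: privacy.** We show that $f$ is $\epsilon$-Lipschitz. This is immediate for two points with the same home.

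Suppose that $x,x'\in Q_0$ have different homes, and let $Q$ be the smallest processed cell containing both. They lie in different children, so the segment $xx'$ meets a cut of $Q$ at some point $z$. Then $\delta(z)$ is at most the depth of $o_Q$, and the paths to the two homes agree down to that depth. Hence
$$d_T(f(x),f(x'))\le|\delta(x)-\delta(z)|+|\delta(z)-\delta(x')|\le\epsilon|x-x'|.$$
If exactly one point is outside $Q_0$, the same argument applies with $z\in\partial Q_0$ and $\delta(z)=0$. By (5), the mechanism is $\epsilon$-geo-ind.

If $T$ has no edges, the mechanism is constant and hence elastic. Otherwise every point of $T$ is within $\ell$ of a post, and elasticity follows from (5) and (P3).

**Step 6: geometric estimates.** First we count heavy sets.

> (C) A family of disjoint sets, each a union of cells of level $j$ and each of mass at least $K$, has $\lesssim\tau/s_j$ members.

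Indeed, the cells within $s_j$ of $\Gamma$ lie in a region of area $\lesssim\tau s_j+s_j^2\lesssim\tau s_j$, so there are $\lesssim\tau/s_j$ of them. A member containing none of these contributes at least $Ks_j$ to $\int\eta\,d\pi\lesssim K\tau$.

For a processed cell $Q$ of level $j$, put
$$W(Q)=s_j+\operatorname{len}(\Gamma\cap Q)+\frac1K\int_Q\eta\,d\pi.$$
Every processed cell other than $Q_0$ has mass at least $K$. By (C) and (4), the sum of $W$ over one level is $\lesssim\tau$. Thus
$$\sum_QW(Q)\lesssim(H+1)\tau.\tag{6}$$

Every point of $Q$ is within $O(W(Q))$ of the anchor of $o_Q$. This is clear for $Q_0$. Otherwise, if $z$ is the centre of $Q$, that anchor is within $\eta(z)$ of $z$, and $\eta(z)\lesssim s_j+K^{-1}\int_Q\eta\,d\pi$.

Call the distance between the anchors of the ends of an edge its *span*. The walk in $Q$ has length $\lesssim W(Q)$, the block anchors occur along it in order, and the new nodes of a stem share one anchor. So the spans on the path of $Q$ sum to $\lesssim W(Q)$.

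Let $[u,v]$ be the number of edges between the nodes $u$ and $v$, and put
$$R(u)=\sum_v16^{-[u,v]}\,|a_u-a_v|.$$
Bound $|a_u-a_v|$ by the sum of the spans between $u$ and $v$. As degrees are at most $3$, each span receives total weight $O(1)$ in $\sum_uR(u)$. By (6),
$$\sum_uR(u)\lesssim(H+1)\tau.\tag{7}$$

The normalizer of the mechanism is at least $e^{-3/2}$, and $e^{-3}<1/16$. So the probability of picking $v$ is $\lesssim16^{-[u,v]}$ whenever $f(x)$ lies on an edge incident to $u$, or $u$ lies between $f(x)$ and $v$. We obtain three bounds.

- **(D1)** If $f(x)$ lies on the edge above $u$, then $D(x)\lesssim|x-a_u|+R(u)$.
- **(D2)** If $x\in Q$ and $f(x)\in T_Q$, then $D(x)\lesssim W(Q)+R(o_Q)$. Indeed, each node is anchored in $\overline Q$ or is reached through $o_Q$.
- **(D3)** If $Q$ has level $j$ and a stem, $x\in Q$, and $f(x)$ lies at or below the lower end of the stem, then $D(x)\lesssim s_j$.

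To see (D3), note that a node anchored outside the closure of the $i$-th ancestor of $Q$, where $i\ge0$, is separated from $f(x)$ by $i+1$ stems. Such nodes have total probability $\lesssim8^{-(i+1)B}$. Hence
$$D(x)\lesssim s_j\Big(1+\sum_{i\ge0}B^{i+1}8^{-(i+1)B}\Big)\lesssim s_j.$$

**Step 7: the distortion.** Every user belongs to one of five classes.

*(i) Points removed by the first pin.* They are at distance at least $4\tau-\omega\ge\tau$ from $\Gamma$, and all anchors lie in $\overline{Q_0}$. So $D(x)\lesssim\eta(x)$, and by (4) they contribute $\lesssim\tau/n$.

*(ii) Volunteers, and never-removed points in an unprocessed child of a block or in a processed level-$0$ cell without a stem.* Charge a volunteer to the lower node of its edge, and any other such point to its home. Each node $u$ is charged mass at most $3K$. By (P1), (P3) and (D1), each such point has distortion $\lesssim|x-a_u|+R(u)$. By (7), the terms $R(u)$ contribute $\lesssim K(H+1)\tau$.

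It remains to integrate $|x-a_u|$. Cells of level $0$ contribute $\lesssim s_0\lesssim\tau/n$ in total. In a cell $Q$ of level $j\ge1$, the stem contributes $\lesssim BKs_{j-1}\le KW(Q)$. For a point charged to the node of a block of $Q$,
$$|x-a_u|\lesssim\eta(x)+s_{j-1}+L,$$
where $L$ is the length of the walk between the first and last children of the block. These pieces of the walk do not overlap, so the terms $\eta(x)$ and $L$ contribute $\lesssim KW(Q)$. By (C), applied to the blocks, the terms $s_{j-1}$ contribute $\lesssim K\tau$ per level. By (6), the whole class contributes $\lesssim K(H+1)\tau$.

*(iii) Halos, never-removed points of remainders, and strips of cells without a stem.* For each processed $Q$, these have mass $O(K)$. For halos, this holds because the path has at most $5B^2$ edges. For the strip, the absence of a stem means that free mass less than $4B^3K$ survives the cuts, which remove a fraction at most $2B^{-4}$. By (P2), (D2), (6) and (7), the class contributes $\lesssim K(H+1)\tau$.

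*(iv) Strips of cells with a stem.* If $Q$ has level $j$, its strip has mass at most $4\omega\pi(Q)/s_{j-1}$. Its points have distortion $\lesssim s_{j+1}$. This is immediate for $Q_0$, and otherwise follows from (P2) and from (D3) applied to the parent of $Q$. Each level therefore contributes $\lesssim\omega B^2\le w\lesssim\tau/n$.

*(v) Never-removed points of level-$0$ cells with a stem.* By (P1) and (D3), they contribute $\lesssim s_0\lesssim\tau/n$.

Since $K\asymp1/n$ and $H\lesssim1+\ln n/\ln\lambda$, the theorem follows. ∎

### Proof of Theorem 4

Let $S$ be the unit circle. A disc of radius $\lambda/\epsilon=\kappa\le1/2$ meets $S$ in an arc of length at most $2\arcsin\kappa\le4\kappa$, so $\pi$ is $\lambda$-diffuse. Also $1\le\mathbb E|X_1-X_2|\le\tau_n\le7$.

By Theorem 2, we may assume that $\ln n/\ln\lambda$ exceeds a large constant. We may also assume that $\mathrm{AvgD}\le A:=(\ln n)/n$, since otherwise we are done. Put $\Lambda=28\epsilon A$. The hypotheses give
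$$1\le\epsilon A\le2\lambda^{5/2},\qquad\text{so}\qquad\ln\Lambda\lesssim\ln\lambda.$$

**Step 1: two statistics of the reports.** For $x\in\mathcal X$, let
$$g(x)=\mathbb E_{\mathcal C_x}Y_1,\qquad\rho(x)=\min_{a\in S}\mathbb E_{\mathcal C_x}|Y-a|,$$
where the subscript $1$ denotes the first coordinate. On $S$ we have $\rho(x)\le D(x)$ and $|g(x)-x_1|\le D(x)$. If $d_{\mathcal C}(x,x')\le\gamma$, then
$$\rho(x')\le e^\gamma\rho(x),\qquad|g(x')-g(x)|\le(e^\gamma-1)\rho(x).\tag{8}$$
For the second inequality, integrate $y_1-a_1$ against $\mathcal C_{x'}-\mathcal C_x$, where $a$ is the minimizer for $x$. In particular $g$ is Lipschitz, and its derivative along $S$ is at most $\epsilon\rho$ in absolute value almost everywhere.

**Step 2: good levels.** For $u\in[-1/2,1/2]$, let $b_u=(u,\sqrt{1-u^2})$. Call $u$ *good* if

- **(G1)** every $x\in S$ with $g(x)=u$ satisfies $D(x)\le\Lambda\rho(x)$, and
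- **(G2)** the mean of $D$ on every arc centred at $b_u$ is at most $MA$.

The values violating (G1) form the image under $g$ of $E=\{x\in S:D(x)>\Lambda\rho(x)\}$. This image has measure at most
$$\int_E\epsilon\rho\,ds\le7\epsilon A/\Lambda=1/4.$$
By the Hardy-Littlewood weak-type inequality, the values violating (G2) have measure $O(1/M)$. Fix the absolute constant $M\ge1$ so that this is at most $1/4$. The good values then have measure at least $1/2$.

**Step 3: every scale occurs at every good level.** We claim that there are absolute constants $c_1,C_1>0$ such that, if $u$ is good and $9MA\le t\le c_1/\Lambda$, then some $x\in\mathcal X$ satisfies
$$g(x)=u,\qquad\frac{t}{12\Lambda}\le\rho(x)\le C_1\Lambda t.\tag{9}$$

Within arc distance $1/2$ of $b_u$, the first coordinate varies monotonically along $S$ at rate at least $1/2$. Let $J$ be the arc of length $4t$ centred at $b_u$, which lies in this range when $c_1$ is small. By (G2), $\int_JD\,ds\le4tMA$.

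So on each side of $b_u$, at arc distance between $t$ and $2t$, there is a point with $D\le4MA<t/2$. These two points $x_-$ and $x_+$ satisfy $g(x_-)<u<g(x_+)$.

We use the following fact [18]: if a closed subset of the plane separates two points, then so does one of its connected components. Extend $g$ to the plane by composing it with the nearest-point projection onto $\mathcal X$. Some component of $\{g=u\}$ separates $x_-$ from $x_+$, and hence meets both arcs of $S$ between them. Its projection is a connected set $\Sigma\subset\mathcal X$ on which $g=u$. It contains a point $x'\in J$, and a point $x''\in S$ with $|x''-b_u|\ge t/2$.

Consider the continuous function $\psi(x)=\mathbb E_{\mathcal C_x}|Y-b_u|$, which satisfies $\psi\ge\rho$. Since $1/\epsilon\le A\le t$, the point $x'$ lies in a subarc of $J$ of length $1/\epsilon$. For $z$ in this subarc, geo-ind gives $\psi(x')\le e\,\psi(z)\le e\,(D(z)+2t)$. Averaging over $z$,
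$$\psi(x')\le e\,(4tMA\epsilon+2t)\le C_1\Lambda t$$
for an absolute constant $C_1\ge1$. At $x''$, (G1) gives
$$t/2\le D(x'')+\psi(x'')\le2\Lambda\,\psi(x'').$$
As $\Sigma$ is connected, it contains a point $x$ with $t/(4\Lambda)\le\psi(x)\le C_1\Lambda t$.

Let $a$ be the minimizer in the definition of $\rho(x)$. Then $|a-b_u|\le2\psi(x)\le2C_1c_1\le1/4$ for small $c_1$. Hence
$$|a-b_u|\le2|a_1-u|=2|a_1-g(x)|\le2\rho(x).$$
It follows that $\rho(x)\le\psi(x)\le3\rho(x)$, which proves (9).

**Step 4: counting crowds.** Let $t$ run through a geometric progression in $[9MA,c_1/\Lambda]$ whose ratio is a large constant times $\Lambda^2$. Choose the constant so that the intervals in (9), enlarged by a factor $e^2$ at both ends, are disjoint. Since $\ln\Lambda\lesssim\ln\lambda$ and $\ln n/\ln\lambda$ is large, the progression has $m\gtrsim\ln n/\ln\lambda$ terms.

Fix a good $u$. For each term, take $x$ as in (9) and $v\in N$ with $d_{\mathcal C}(x,v)\le2\ell$. By (8), $\rho(v)$ is within a factor $e^2$ of $\rho(x)$, so these $m$ elements of $N$ are distinct. Also by (8), each satisfies
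$$|g(v)-u|\le(e^{2\ell}-1)\rho(v)\le7\ell\rho(v).$$
Thus the intervals with centre $g(v)$ and length $14\ell\rho(v)$, for $v\in N$, cover every good $u$ at least $m$ times. Therefore
$$14\ell\sum_{v\in N}\rho(v)\ge m/2.$$
Finally, the sets $U_v$ are disjoint and have mass at least $\kappa$, and $D\ge\rho\ge\rho(v)/e$ on $U_v\cap S$. We conclude that
$$\mathrm{AvgD}\ge\frac\kappa e\sum_{v\in N}\rho(v)\ge\frac{m\kappa}{28e\ell}\gtrsim\frac{\ln n}{n\ln\lambda}.\qquad∎$$
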